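# Matching Pursuit LASSO Revisited: Short Proofs of Sparse Recovery and Linear Convergence

Claude

*Autonomous unpublished manuscript*

***Abstract*—Tan, Tsang and Wang bounded the recovery error of their Matching Pursuit LASSO (MPL) under the restricted isometry condition $\sigma_k<0.307-\vartheta$. We give a short, self-contained proof of a stronger bound. Earlier proofs cut the tail of the error into blocks, or build it recursively as a convex combination of sparse vectors. We replace the tail by one explicit sparse vector. This yields the published theorem, with its constants and its whole noise range, for every sparsity $k\notin\{1,3,5\}$. For these three values the published statement is false, and we prove corrected ones. We also derive the global and linear convergence of MPL from a single inequality.**

***Index Terms*—Sparse recovery, LASSO, matching pursuit, restricted isometry property, linear convergence.**

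## I. Introduction

Sparse recovery asks for a $k$-sparse signal $\widehat{\mathbf x}\in\mathbb R^m$, given a dictionary $\mathbf A\in\mathbb R^{n\times m}$ and noisy measurements $\mathbf b=\mathbf A\widehat{\mathbf x}+\widehat{\mathbf e}$. A standard estimate is a solution of the LASSO problem

$$\min_{\mathbf x}\ f(\mathbf x)=\lambda\|\mathbf x\|_1+\tfrac12\|\mathbf b-\mathbf A\mathbf x\|^2. \tag{1}$$

The MPL algorithm of Tan, Tsang and Wang [1] solves (1) over a growing set of atoms. Its guarantees use the *restricted isometry constant* $\sigma_k$ [2], the least number such that $\big|\|\mathbf A\mathbf x\|^2-\|\mathbf x\|^2\big|\le\sigma_k\|\mathbf x\|^2$ for all $k$-sparse $\mathbf x$.

Our main subject is the recovery theorem [1, Theorem 5]. Suppose that

$$\lambda>0,\qquad \|\mathbf A^\top\widehat{\mathbf e}\|_\infty\le\epsilon\lambda,\qquad 0\le\epsilon<1. \tag{2}$$

Put $D=\frac{1+\epsilon}{1-\epsilon}$, $e=\frac{D-1}{8D+1}$ and

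$$g=g(e)=1+\Big(\frac{63}{\sqrt{24}}\,\frac1{1-8e}+\frac{\sqrt{24}}4\Big)\frac{\sqrt{1+e}}{\sqrt{39-24e}}.$$

The theorem asserts that an accumulation point $\mathbf x^*$ of MPL, run without early stopping, satisfies

$$\|\mathbf x^*-\widehat{\mathbf x}\|\le\frac{2\sqrt2\sqrt k\,\lambda}{1-g\sigma_k}\qquad\text{whenever } g\sigma_k<1. \tag{3}$$

The condition $\sigma_k<0.307-\vartheta$, with $\vartheta=1/g(0)-1/g(e)$, implies $g\sigma_k<1$.

### A. Existing Proofs of Recovery Conditions

The proof in [1] adapts that of Cai, Wang and Xu [3]. It sorts the error into blocks and compares the $\ell_1$- and $\ell_2$-norms of each block. It then optimizes the block length, rounds it according to $4k \bmod 9$, and treats $k\le6$ separately.

For constrained $\ell_1$-minimization, Cai and Zhang obtained the sharp conditions $\sigma_k<1/3$ [4] and $\sigma_k+\theta_{k,k}<1$ [5], where $\theta_{k,k}$ is the restricted orthogonality constant. The simplest earlier proof that we know, and the closest to ours, is that of Xu and Xu [6]. It writes the tail of the error as a convex combination of $k$-sparse vectors, by a recursion that removes one coordinate at a time. A similar decomposition appears in [7].

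These arguments do not directly give (3). The LASSO error $\mathbf h$ satisfies the familiar cone condition with constant $D$ [8], [9]. If $\mathcal S$ indexes its $k$ largest entries, this condition gives only $\|\mathbf h\|\le\sqrt{1+D}\,\|\mathbf h_{\mathcal S}\|$, and the factor is unbounded as $\epsilon\to1$. The proof of [1, Lemma 11] uses the factor $\sqrt2$ here without justification.

Recently, R. Y. Zhang [10] established the sharp isometry thresholds of all orders for LASSO. His explicit bound requires $\epsilon\le1/2$ and has a constant of at least 16, so it does not contain (3) either.

### B. Existing Proofs of Convergence

Linear convergence of MPL [1, Theorems 3 and 4] is proved there through a chain of auxiliary results, one of which relies on [11]. A shorter route is to compare a greedy step with a step toward a reference point. This device is standard for proximal gradient methods [12], greedy sparse approximation [13] and Gauss–Southwell coordinate descent [14], [15]. A related analysis of a working-set method is given in [16]. We claim only its adaptation to MPL.

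### C. Our Contributions

- We prove an error bound under the condition $\sigma_k+D\theta_{k,k}<1$. The proof applies one elementary lemma twice. It uses no blocks, convex decomposition, induction or optimization of parameters.
- We deduce (3) for all $\epsilon<1$ and all $k\notin\{1,3,5\}$. Counterexamples show that these three exclusions are necessary.
- We prove linear convergence under $\sigma_{k+\iota\varrho}<1$ in place of $\sigma_{k+\iota\varrho}<1/2$. One inner iteration per outer iteration suffices.

Our lemma sorts the correlations rather than the error, as Candès and Tao did in constructing dual certificates [2]. When the tail has no large entries, it is the dual form of the decomposition in [6], [7], and an instance of the classical duality of Ky Fan norms [17]. In general it can be read as a bound on the $k$-support norm of [18]. We have not seen elsewhere its correction term for large entries, or its second application on the true support. Together these remove the factor $\sqrt{1+D}$. No result from the cited works is assumed below.

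Section II fixes notation and recalls MPL. Section III states the results, and Section IV concludes. The proofs are in the appendices, with the main argument in Appendix B.

## II. Matching Pursuit for LASSO

### A. Notations and Definitions

We write $\|\cdot\|$ for the $\ell_2$-norm and $a_+=\max\{a,0\}$, and we assume $1\le k\le m$. The vector $\mathbf h_{\mathcal U}\in\mathbb R^m$ agrees with $\mathbf h$ on the index set $\mathcal U$ and vanishes on its complement $\mathcal U^c$.

*Definition 1 ([2]):* The restricted orthogonality constant $\theta=\theta_{k,k}$ is the least nonnegative number such that $|\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle|\le\theta\|\mathbf u\|\|\mathbf v\|$ for all $k$-sparse $\mathbf u,\mathbf v$ with disjoint supports.

For $k\ge2$, let $k_1=\lceil k/2\rceil$, $k_2=\lfloor k/2\rfloor$ and $c_k=k/\sqrt{k_1k_2}$. Thus $c_k=2$ for even $k$, and $c_k=2k/\sqrt{k^2-1}$ for odd $k$.

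### B. MPL in Primal

MPL [1, Algorithm 2] starts from $\mathbf x^0=\mathbf 0$ and $\mathcal I_0=\emptyset$. Given $\mathbf x^t$, supported in $\mathcal I_t$, it computes $\mathbf p=\mathbf A^\top(\mathbf A\mathbf x^t-\mathbf b)$. It forms $\mathcal I_{t+1}$ by adding the $\varrho$ indices outside $\mathcal I_t$ with the largest $|p_j|$, or all of them if fewer remain. It then obtains $\mathbf x^{t+1}$ by running a descent method for $f$ on $\mathcal I_{t+1}$, starting from $\mathbf x^t$.

The first inner iteration is a proximal gradient step of size $1/L_t$. For each $j\in\mathcal I_{t+1}$, this step minimizes

$$q_j(s)=p_js+\tfrac{L_t}2s^2+\lambda\big(|x^t_j+s|-|x^t_j|\big).$$

The acceptance test of the line search, followed by further descent, gives

$$f(\mathbf x^t)-f(\mathbf x^{t+1})\ge\sum_{j\in\mathcal I_{t+1}}G_j,\qquad G_j=-\min_s q_j(s)\ge0. \tag{4}$$

For $\lambda=0$, MPL uses conjugate gradients. Their first step is the step above with $L_t=\|\mathbf A\mathbf p_{\mathcal I_{t+1}}\|^2/\|\mathbf p_{\mathcal I_{t+1}}\|^2$, so (4) still holds. Since the line search accepts any $L_t\ge\|\mathbf A\|^2$, in both cases the $L_t$ are bounded by a constant $L$.

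*Without early stopping* means that MPL halts only at a point that minimizes $f$ on $\mathcal I_t$ and has $\|\mathbf p\|_\infty\le\lambda$. If it halts, that point is its accumulation point.

## III. Performance Analysis

### A. Convergence of MPL

*Theorem 1:*

(i) If $\lambda>0$, every accumulation point of MPL without early stopping solves (1).

(ii) Let $\lambda\ge0$, let $\mathbf z$ be $k$-sparse, and suppose $\sigma_{k+\iota\varrho}<1$. Put $\eta=\min\{1,\varrho/k\}\cdot\min\{1,(1-\sigma_{k+\iota\varrho})/L\}$. Then, for $t<\iota$,

$$f(\mathbf x^{t+1})-f(\mathbf z)\le(1-\eta)\big(f(\mathbf x^t)-f(\mathbf z)\big).$$

Appendix A gives the proof.

If $f(\mathbf x^t)\ge Cf(\mathbf z)$ with $C>1$, part (ii) yields $f(\mathbf x^{t+1})\le\nu f(\mathbf x^t)$, where $\nu=1-\eta(1-1/C)\in(0,1)$. Taking $\mathbf z$ to be a $k$-sparse LASSO solution gives [1, Theorem 3]. Taking $\mathbf z=\widehat{\mathbf x}$ gives [1, Theorem 4].

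### B. Sparse Signal Recovery Guarantees

By Theorem 1(i), it suffices to study an arbitrary solution $\mathbf x^*$ of (1).

*Theorem 2:* Let $\widehat{\mathbf x}$ be $k$-sparse and assume (2). If $\sigma_k+D\theta_{k,k}<1$, then

$$\|\mathbf x^*-\widehat{\mathbf x}\|\le\frac{\sqrt2\,(1+\epsilon)\sqrt k\,\lambda}{1-\sigma_k-D\theta_{k,k}}.$$

Appendix B gives the proof. Eliminating $\theta_{k,k}$ leads to the recovery theorem of [1].

*Theorem 3:* Let $\widehat{\mathbf x}$ be $k$-sparse with $k\ge2$, and assume (2). If $(1+c_kD)\sigma_k<1$, then

$$\|\mathbf x^*-\widehat{\mathbf x}\|\le\frac{\sqrt2\,(1+\epsilon)\sqrt k\,\lambda}{1-(1+c_kD)\sigma_k}.$$

Moreover, $1+c_kD<g$ if $k\notin\{3,5\}$. Hence (3) holds for every $\epsilon<1$ and every $k\notin\{1,3,5\}$.

Appendix C gives the proof.

For even $k$, the condition reads $\sigma_k<(1-\epsilon)/(3+\epsilon)$. Without noise this is the threshold $1/3$ of [4], [10].

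### C. Exceptional Sparsity Levels

Theorem 2 supplies a corrected bound for $k=1$, and Theorem 3 does so for $k=3,5$, at every noise level $\epsilon<1$. The next result records what becomes of the literal statement (3). Theorems 1–3 do not depend on it.

*Proposition 1:*

(i) Statement (3) is false for $k=1$, for $k=3$ with $D\ge13$, and for $k=5$ with $D\ge62$.

(ii) It is true for $k=3$ with $D\le10$, and for $k=5$ with $D\le54$.

Appendix D gives the proof.

In particular, (3) holds for all $k\ge2$ when $\epsilon\le0.81$. We do not locate the transition from true to false. It lies within $0.81<\epsilon<0.86$ for $k=3$, and within $0.96<\epsilon<0.97$ for $k=5$.

## IV. Conclusion

The recovery guarantee of MPL follows from the LASSO optimality condition once the tail of the error is replaced by a single sparse vector. This argument improves both the isometry condition and the error constant of [1], apart from three sparsity levels at which the original statement needs correction. The convergence guarantees follow from the first proximal step of each inner loop.

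## Appendix A: Proof of Theorem 1

For $j\notin\mathcal I_t$ we have $x_j^t=0$, so $G_j=(|p_j|-\lambda)_+^2/(2L_t)$. MPL therefore selects the $\varrho$ largest values of $G_j$ outside $\mathcal I_t$.

Let $\mathbf z$ be $k$-sparse, and put $\mathbf w=\mathbf z-\mathbf x^t$ and $\omega=\min\{1,\varrho/k\}$. For any $s\in[0,1]$, (4) gives

$$\begin{aligned}
f(\mathbf x^t)-f(\mathbf x^{t+1})&\ge\omega\sum_{j\in\mathcal I_t\cup\,\mathrm{supp}(\mathbf z)}G_j\ \ge\ -\omega\sum_jq_j(sw_j)\\
&\ge\omega s\Big(f(\mathbf x^t)-f(\mathbf z)+\tfrac12\|\mathbf A\mathbf w\|^2-\tfrac{sL}2\|\mathbf w\|^2\Big).
\end{aligned}\tag{5}$$

The last step uses the convexity of the $\ell_1$-norm and the identity

$$f(\mathbf z)-f(\mathbf x^t)=\langle\mathbf p,\mathbf w\rangle+\tfrac12\|\mathbf A\mathbf w\|^2+\lambda\|\mathbf z\|_1-\lambda\|\mathbf x^t\|_1.$$

For (ii), take $s=\min\{1,(1-\sigma_{k+\iota\varrho})/L\}$. Since $\mathbf w$ is $(k+\iota\varrho)$-sparse, $\|\mathbf A\mathbf w\|^2\ge sL\|\mathbf w\|^2$, and (5) gives the claim.

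For (i), a halting point satisfies the optimality condition of (1) in every coordinate. If MPL does not halt, the left side of (5) tends to zero, because $f(\mathbf x^t)$ is nonincreasing and nonnegative. Use (5) with $k=m$ along a subsequence converging to $\mathbf x^*$. This gives $f(\mathbf x^*)\le f(\mathbf z)+\frac{sL}2\|\mathbf z-\mathbf x^*\|^2$ for every $\mathbf z$ and every $s\in(0,1]$. Let $s\to0$. □

## Appendix B: Proof of Theorem 2

*Lemma 1:* Let $\mathbf h,\mathbf w\in\mathbb R^m$, and let $H$ be the largest $\ell_2$-norm of $k$ entries of $\mathbf h$. Suppose $|\mathcal U|=k$ and $Z\ge\max\{\|\mathbf h_{\mathcal U}\|,\ \|\mathbf h_{\mathcal U^c}\|_1/\sqrt k\}$. Then some $k$-sparse $\mathbf v$ supported in $\mathcal U^c$ satisfies

$$|\langle\mathbf w,\mathbf h_{\mathcal U^c}\rangle|\le\langle\mathbf w,\mathbf v\rangle\qquad\text{and}\qquad\|\mathbf v\|\le Z+H-\|\mathbf h_{\mathcal U}\|.$$

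*Proof:* Let $\mathcal J$ consist of the $k$ indices in $\mathcal U^c$ with the largest $|w_j|$, or of all of $\mathcal U^c$ if it has fewer. Put $\alpha=Z/\sqrt k$ and

$$v_j=\mathrm{sign}(w_j)\max\{\alpha,|h_j|\}\ \text{ for } j\in\mathcal J,\qquad v_j=0\ \text{ otherwise}.$$

The first claim is clear if $\mathcal J=\mathcal U^c$. Otherwise, $\|\mathbf h_{\mathcal U^c}\|_1\le k\alpha$ gives

$$\sum_{j\in\mathcal U^c\setminus\mathcal J}|w_jh_j|\le\min_{j\in\mathcal J}|w_j|\cdot\sum_{j\in\mathcal J}(\alpha-|h_j|)\le\sum_{j\in\mathcal J}|w_j|(\alpha-|h_j|)_+,$$

and adding $\sum_{j\in\mathcal J}|w_jh_j|$ proves it.

Suppose that $\ell$ entries of $\mathbf h_{\mathcal J}$ exceed $\alpha$ in magnitude, and that their squares sum to $s$. Exchange them for the $\ell$ smallest entries on $\mathcal U$, whose squares sum to at most $\ell\alpha^2$. This shows that $\|\mathbf h_{\mathcal U}\|^2-\ell\alpha^2+s\le H^2$. Hence

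$$\|\mathbf v\|^2\le(k-\ell)\alpha^2+s\le Z^2+H^2-\|\mathbf h_{\mathcal U}\|^2\le(Z+H-\|\mathbf h_{\mathcal U}\|)^2,$$

where the last two expressions differ by $2(Z-\|\mathbf h_{\mathcal U}\|)(H-\|\mathbf h_{\mathcal U}\|)\ge0$. □

We now prove the theorem. Assume $\mathbf h=\mathbf x^*-\widehat{\mathbf x}\ne\mathbf 0$. Let $\mathcal S$ index $k$ entries of $\mathbf h$ of largest magnitude, and let $\mathcal T\supseteq\mathrm{supp}(\widehat{\mathbf x})$ have size $k$. Put

$$H=\|\mathbf h_{\mathcal S}\|,\qquad P=\|\mathbf h_{\mathcal T}\|,\qquad R=\|\mathbf h_{\mathcal T^c}\|_1/\sqrt k,\qquad Z=\max\{H,R\}.$$

Since $\|\mathbf h_{\mathcal S^c}\|_\infty\le H/\sqrt k$ and $\|\mathbf h_{\mathcal S^c}\|_1\le\sqrt kR$, we have $\|\mathbf h\|^2\le H^2+HR\le2Z^2$. It therefore suffices to show that

$$(1-\sigma_k-D\theta)Z\le\Lambda,\qquad\text{where }\Lambda=(1+\epsilon)\sqrt k\,\lambda. \tag{6}$$

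For $\mathcal U=\mathcal S$ or $\mathcal T$, Lemma 1 with $\mathbf w=\mathbf A^\top\mathbf A\mathbf h_{\mathcal U}$ gives

$$|\langle\mathbf A\mathbf h_{\mathcal U},\mathbf A\mathbf h_{\mathcal U^c}\rangle|\le\theta\|\mathbf h_{\mathcal U}\|\,(Z+H-\|\mathbf h_{\mathcal U}\|). \tag{7}$$

Optimality of $\mathbf x^*$ means that $\mathbf A^\top\mathbf A\mathbf h=\mathbf A^\top\widehat{\mathbf e}-\lambda\boldsymbol\zeta$ for some $\boldsymbol\zeta\in\partial\|\mathbf x^*\|_1$. Here $\|\boldsymbol\zeta\|_\infty\le1$, and $\zeta_jh_j=|h_j|$ for $j\notin\mathcal T$. By (2),

$$\langle\mathbf A\mathbf h_{\mathcal U},\mathbf A\mathbf h\rangle\le\Lambda\|\mathbf h_{\mathcal U}\|,\qquad\langle\mathbf A\mathbf h_{\mathcal T^c},\mathbf A\mathbf h\rangle\le-\Lambda R/D. \tag{8}$$

*The largest entries.* For $\mathcal U=\mathcal S$, (7) and (8) give $\|\mathbf A\mathbf h_{\mathcal S}\|^2\le\Lambda H+\theta HZ$. Thus

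$$(1-\sigma_k)H\le\Lambda+\theta Z. \tag{9}$$

If $Z=H$, this proves (6), because $D\ge1$.

*The true support.* Now let $Z=R>H$. Adding the inequalities in (8), with $\mathcal U=\mathcal T$, gives $0\le\|\mathbf A\mathbf h\|^2\le\Lambda(P-R/D)$. So $c=R/(DP)$ lies in $(0,1]$. For $\mathbf y=\mathbf A(c\,\mathbf h_{\mathcal T}+\mathbf h_{\mathcal T^c})$, the same inequalities give

$$0\ge\langle\mathbf y,\mathbf A\mathbf h\rangle=\|\mathbf y\|^2+(1-c)\langle\mathbf y,\mathbf A\mathbf h_{\mathcal T}\rangle.$$

This forces $\langle\mathbf y,\mathbf A\mathbf h_{\mathcal T}\rangle\le0$, that is, $c\|\mathbf A\mathbf h_{\mathcal T}\|^2\le-\langle\mathbf A\mathbf h_{\mathcal T},\mathbf A\mathbf h_{\mathcal T^c}\rangle$. Apply (7) and multiply by $D/P$ to get

$$(1-\sigma_k)R\le D\theta\,(R+H-P). \tag{10}$$

Finally, $D\theta\le1-\sigma_k$, $DP\ge R$ and (9) yield

$$(1-\sigma_k-D\theta)R\le D\theta(H-P)\le(1-\sigma_k)H-\theta R\le\Lambda,$$

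which is (6). □

## Appendix C: Proof of Theorem 3

The error bound follows from Theorem 2 and the next inequality. It is known [3], [5], and we include a proof by averaging.

*Lemma 2:* For $k\ge2$, $\theta_{k,k}\le c_k\sigma_k$.

*Proof:* Every principal submatrix of $\mathbf M=\mathbf A^\top\mathbf A-\mathbf I$ of order at most $k$ has operator norm at most $\sigma_k$. Let $\mathbf u,\mathbf v$ be unit vectors supported in two disjoint sets of size $k$. (If $m<2k$, first pad $\mathbf M$ with zero rows and columns.) Restrict $\mathbf u$ and $\mathbf v$ to independent, uniformly random subsets of these sets, of sizes $k_1$ and $k_2$, obtaining $\mathbf u_1$ and $\mathbf v_2$. Then

$$\frac{k_1k_2}{k^2}|\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle|=|\mathbb E\,\mathbf u_1^\top\mathbf M\mathbf v_2|\le\sigma_k\sqrt{\mathbb E\|\mathbf u_1\|^2\,\mathbb E\|\mathbf v_2\|^2}=\sigma_k\frac{\sqrt{k_1k_2}}k.\qquad\square$$

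It remains to compare the constants. Substituting $e=(D-1)/(8D+1)$ in $g(e)$ gives

$$(g-1)^2=\frac{D(56D+13)^2}{24(32D+7)}>\frac{49}{12}D^2, \tag{11}$$

since $(56D+13)^2>3136D^2+686D$. For even $k$ and for odd $k\ge7$ we have $c_k^2\le49/12$, so $1+c_kD<g$. Together with $1+\epsilon<2$, this proves (3). □

## Appendix D: Proof of Proposition 1

Both parts use the estimate

$$1.23+7D/\sqrt{12}\le g\le1.25+7D/\sqrt{12}\qquad(D\ge1). \tag{12}$$

To check it, note that the numerator in (11) is $3136D^3+1456D^2+169D$. The polynomial $24(32D+7)(7D/\sqrt{12}+a)^2$ is at most $3136D^3+1400D^2+197D+9$ for $a=0.23$. It is at least $3136D^3+1461D^2+217D$ for $a=0.25$.

*Proof of (i):* For $k=1$, take $\mathbf A=[1\ \ 1]$ and $\widehat{\mathbf e}=0$, so that $\sigma_1=0$. The signals $(s,0)$ and $(0,s)$ produce the same data. For large $s$, no output satisfies (3) for both.

In the other two ranges, (12) shows that $D-g/c_k$ exceeds $0.027$ for $k=3$ and $0.01$ for $k=5$. Hence $k(D^2-g^2/c_k^2)>1$, and we can choose $d\in(g/c_k,D)$ such that $N=kd^2$ is an integer.

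Let $\mathbf u,\mathbf v\in\mathbb R^{k+N}$ be the normalized indicator vectors of the first $k$ and the last $N$ coordinates. For $\tau\in(d/D,1)$, choose an invertible $\mathbf A$ with

$$\mathbf A^\top\mathbf A=\mathbf I-\tau(\mathbf u\mathbf v^\top+\mathbf v\mathbf u^\top).$$

Then $\sigma_k\le\sqrt{k_1k_2/(kN)}=1/(c_kd)<1/g$. So the right side of (3) stays bounded as $\tau\to1$.

With $\Lambda$ as in (6), define the noise by $\mathbf A^\top\widehat{\mathbf e}=\epsilon\lambda\mathbf 1$, and put

$$\widehat{\mathbf x}=-\Lambda\,\frac{1-\tau d/D}{1-\tau^2}\,\mathbf u,\qquad\mathbf x^*=\Lambda\,\frac{\tau-d/D}{1-\tau^2}\,\mathbf v.$$

Then $\mathbf A^\top\mathbf A(\mathbf x^*-\widehat{\mathbf x})=\Lambda\mathbf u-(\Lambda d/D)\mathbf v$. Thus $\mathbf A^\top(\mathbf b-\mathbf A\mathbf x^*)$ equals $-\lambda$ on the first $k$ coordinates, where $\mathbf x^*$ vanishes. It equals $\lambda$ on the others, where $\mathbf x^*$ is positive. So $\mathbf x^*$ solves (1), uniquely because $\mathbf A$ is invertible. However, $\|\mathbf x^*-\widehat{\mathbf x}\|\to\infty$ as $\tau\to1$.

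For an underdetermined example, take the direct sum with a large, wide dictionary whose isometry constant is at most $1/(c_kd)$, placing zero signal and zero noise on that part. □

*Proof of (ii):* In the setting of Lemma 2, put $\mu=\mathbf u^\top\mathbf M\mathbf u$, $\beta=\mathbf u^\top\mathbf M\mathbf v$, $\mathbf u_2=\mathbf u-\mathbf u_1$ and $\mathbf v_1=\mathbf v-\mathbf v_2$. Since $k$ is odd,

$$\mathbb E(\mathbf u_1^\top\mathbf M\mathbf u_1-\mathbf u_2^\top\mathbf M\mathbf u_2)=\mathbb E(\mathbf u_1-\mathbf u_2)^\top\mathbf M\mathbf u=\mu/k.$$

For every real $r$, it follows that

$$\mu+r\beta=k\,\mathbb E\Big[\mathbf u_1^\top\mathbf M\Big(\mathbf u_1+\frac r{k_2}\mathbf v_2\Big)+\mathbf u_2^\top\mathbf M\Big(-\mathbf u_2+\frac r{k_1}\mathbf v_1\Big)\Big].$$

Each term involves at most $k$ coordinates. The Cauchy–Schwarz inequality, used for both signs of $r$, therefore gives

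$$|\mu|+r|\beta|\le\sigma_k\sqrt{k^2+c_k^2r^2}\qquad(r\ge0).$$

At $r_0=2k_1k_2$ the square root equals $1+2r_0$. Interpolating with $|\mu|\le\sigma_k$ gives $|\mu|+D|\beta|\le(1+2D)\sigma_k\le g\sigma_k$ for $D\le r_0$.

For larger $D$, the convex function $\sqrt{k^2+c_k^2D^2}$ lies below the left side of (12) at $D=4,10$ when $k=3$, and at $D=12,54$ when $k=5$. It therefore does so between these endpoints. Throughout the stated ranges we conclude that

$$D\,|\langle\mathbf A\mathbf u,\mathbf A\mathbf v\rangle|\le\|\mathbf A\mathbf u\|^2-\kappa,\qquad\kappa=1-g\sigma_k>0.$$

In Appendix B we may thus replace $1-\sigma_k$ and $\theta$, for each set $\mathcal U$, by $\gamma_{\mathcal U}=\|\mathbf A\mathbf h_{\mathcal U}\|^2/\|\mathbf h_{\mathcal U}\|^2$ and $(\gamma_{\mathcal U}-\kappa)/D$. Inequalities (9) and (10) become

$$\gamma_{\mathcal S}H\le\Lambda+(\gamma_{\mathcal S}-\kappa)Z/D,\qquad\gamma_{\mathcal T}R\le(\gamma_{\mathcal T}-\kappa)(R+H-P).$$

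If $Z=H$, the first gives $\kappa Z\le\Lambda$. Otherwise $Z=R\le DP$, and they give $\gamma_{\mathcal S}(H-P)\le\Lambda$ and $\kappa Z\le\gamma_{\mathcal T}(H-P)$. Since $\sigma_k<1/(1+2D)$,

$$\frac{\gamma_{\mathcal T}}{\gamma_{\mathcal S}}\le\frac{1+\sigma_k}{1-\sigma_k}\le1+\frac1D=\frac2{1+\epsilon}.$$

In both cases $\kappa Z\le2\sqrt k\lambda$, and $\|\mathbf h\|\le\sqrt2Z$ gives (3). □
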